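# Sharp Memory Thresholds in Approximate Hypergraph Stabilizer Measurement Translation

Claude

*Autonomous unpublished manuscript*

## Abstract

Anschuetz and Gao gave a sequence modeling task that an $n$-qubit $k$-hypergraph recurrent neural network performs exactly, while sufficiently regular classical networks need about $n^k$ latent dimensions to avoid all invalid outputs. We ask how much of this separation remains when a small loss is allowed, and find that its square root remains. For large $k$, classical autoregressive models with $n^{(1/2-\varepsilon)k}$ bits of memory are asymptotically no better than uniform guessing, whereas $n^{(1/2+\varepsilon)k}$ bits give a loss exponentially small in $k$. We determine the limiting optimal loss through the transition, in both cross entropy and total variation. It drops to a plateau at exponent $k/2-\sqrt{(k\ln k)/2}$, and then falls to zero in a window of width $\sqrt k$ around $k/2$. The saving requires a random latent state: for every $k\ge2$, a model whose $o(n^k)$ bits of memory depend deterministically on its input is asymptotically no better than guessing. Our lower bounds make no smoothness assumptions.

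## 1 Introduction

Quantum sequence models can need much less memory than classical ones. Contextuality gives quadratic separations of this kind [2–4], and Anschuetz and Gao [1] raised the degree to an arbitrary constant. Their $k$-hypergraph recurrent neural network ($k$-HRNN) reads a $k$-uniform hypergraph, prepares the associated state on $n$ qubits, measures $n-k$ qubits in the computational basis, and then measures the remaining $k$. They prove, under regularity assumptions, that a classical network needs $\binom nk-1$ latent dimensions to reproduce the outcomes to finite backward cross entropy.

That theorem finds an input on which a small classical network errs. It does not say how often the network errs, or how large its training loss must be. The distinction matters, since other separations based on contextuality collapse once errors are allowed [5]. We therefore ask for the scaling law of the task: *what is the least loss attainable with $n^\alpha$ bits of classical memory?*

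We answer this for uniformly random inputs.

1. **The threshold is $\alpha=k/2$.** For large $k$, memory below the threshold is useless and memory above it gives vanishing loss.
2. **The transition has two stages.** The loss first drops to a positive plateau, and then decays along a curve given by a convex optimization over distributions in the plane. Our upper and lower bounds match on the plateau and along the curve.
3. **Deterministic memory has threshold $\alpha=k$.** This holds for every $k\ge2$, and covers recurrent networks and decoder-only Transformers whose only randomness lies in sampling their outputs.

The exponent halves because a generative model chooses its own measurement outcomes. It can draw them in advance and store only the phases within Hamming distance $r$ of its choice, using $O(n^r)$ bits. Whichever $k$ qubits are left unmeasured, most of their $2^k$ basis states lie within distance $k/2+O(\sqrt k)$ of that choice. Our main structural result is that no encoding of comparable size reveals more parities of the remaining phases than this Hamming ball does.

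Bounded-error separations are well known in communication complexity, including hidden matching [6] and distributed Fourier sampling [7]. The closest work is that of Anselm, Ding, Gilboa and Grewal [8]. They prove an $\Omega(n^k)$ bounded-error lower bound for degree-$k$ phase states, using a Clifford measurement that acts jointly on $\Theta(n)$ qubits. Our results show that this exponent does not carry over to the measurements of Ref. [1].

Several ideas that we use also appear in Ref. [8]: counting independent biased parities, writing a selected Fourier coefficient as a shift plus Gaussian noise, exploiting the noise with a two-sided test, and the logarithmic gain from selecting the largest shift. We do not obtain a larger separation than theirs. The new results are the optimality of Hamming balls, the resulting threshold, the exact limiting loss, and the gap between random and deterministic memory.

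Section 2 defines the task and the models. Section 3 constructs the optimal classical networks, Sec. 4 gives the main theorems, and Sec. 5 discusses their limits. The appendices contain the remaining proofs.

## 2 Preliminaries

### 2.1 Hypergraph Stabilizer Measurement Translation

Throughout, $k\ge2$, $K=2^k$, $N=\binom nk$ and $x^R=\prod_{i\in R}x_i$. We identify a $k$-uniform hypergraph $f\in\mathbb F_2^N$ with the polynomial $f(x)=\sum_{|R|=k}f_Rx^R$.

We use the three-stage qubit task of Ref. [1, Appendix E]. The latent state starts as $|+\rangle^{\otimes n}$, and the tokens are as follows.

1. For each $k$-set $R$, a token applies $\mathrm C^{k-1}Z_R$ if $f_R=1$. This prepares $2^{-n/2}\sum_x(-1)^{f(x)}|x\rangle$.
2. The next $n-k$ tokens measure $Z$ on the qubits outside a $k$-set $v$, which we call the *window*. The outputs form a string $z$.
3. The last token specifies a diagonal unitary $U=\sum_xe^{i\theta_x}|x\rangle\langle x|$ on the window and measures the $k$ commuting operators $UX_iU^\dagger$. The output is $b\in\{0,1\}^k$.

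The operators $UX_iU^\dagger$ are stabilizers of a weighted hypergraph state. Each is $X_i$ times a diagonal unitary on the window, so it has the form measured by a $k$-HRNN. We group them into one token using the vector-valued outputs of Ref. [1, Sec. 3.1]. A $k$-HRNN on $n$ qubits therefore performs the task exactly.

Let $h(x)=f(x,z)$ be the restriction of $f$ to the window. The target distribution is

$$
p(z,b\mid f,v,\theta)=2^{-n}|u|^2,\qquad
u=\frac1{\sqrt K}\sum_{x\in\{0,1\}^k}(-1)^{h(x)+b\cdot x}e^{-i\theta_x}.\tag{1}
$$

We draw $f$, $v$ and $\theta\in[0,2\pi)^K$ independently and uniformly.

### 2.2 Classical Models and Their Loss

An *autoregressive model with $m$ bits* answers each token before reading the next, and retains $m$ bits between tokens. Any stored context or cache counts toward $m$. Its computations are unrestricted and, as in Ref. [1], it has free access to a random seed $\omega$.

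Our lower bounds charge only the memory $M\in\{0,1\}^m$ held after the first stage. They use only the dependences

$$
M=M(f,\omega),\qquad z=z(M,v,\omega),\qquad b=b(M,v,\theta,\omega).
$$

We consider two variants. In a model with *lookahead*, $z$ may also depend on $\theta$; this is a general one-way communication protocol. In a model with *deterministic memory*, $M$ depends only on $f$, although the outputs may still be random.

The *loss* of a model with output distribution $q$ is $\mathbb E_{f,v,\theta}D(p,q)$. Here $D$ is either total variation distance or the excess forward cross entropy $\mathrm{KL}(p\|q)$, in nats. Every statement applies to both unless one is named. Set $\psi(x,y)=(x-y)_+$ in the first case and $\psi(x,y)=x\ln(x/y)-x+y$ in the second. Then

$$
\text{loss}=\mathbb E\,\psi(|u|^2,y),\qquad y=2^nq(z,b\mid f,v,\theta),\tag{2}
$$

where $(z,b)$ is uniform in the expectation.

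### 2.3 Gaussian Mixtures

Let $\gamma_s(u)=e^{-|u|^2/s}/(\pi s)$ be the complex Gaussian density of variance $s$, and let $\Phi$ be the real standard normal distribution function.

As $k\to\infty$, the law of $u$ tends to $\gamma_1$ under uniform guessing. Under the target distribution it tends to

$$
p_*(u)=|u|^2\gamma_1(u).
$$

The loss $\ell_k=\mathbb E\,\psi(|u|^2,1)$ of uniform guessing is positive for every $k$ and tends to $\ell_\infty=D(p_*,\gamma_1)$. This limit is $1/e$ in total variation and $1-\gamma_{\rm Euler}\approx0.423$ in cross entropy, the usual Porter–Thomas values [9].

The optimal loss will be expressed through

$$
\Delta(s)=\inf_\nu D(p_*,\nu*\gamma_s),\qquad0<s\le1,\tag{3}
$$

where $\nu$ ranges over probability measures on $\mathbb C$. Appendix D shows that $\Delta$ is positive and nondecreasing, that $\Delta(s)=\Theta(s^2)$, and that $\Delta(1)<\ell_\infty$. In total variation, $\Delta(1)>0.07$.

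Finally, we write

$$
\beta_r=2^{-k}\sum_{j\le r}\binom kj,\qquad \alpha=\frac k2+\frac{t\sqrt k}2\ge0 .
$$

If $t$ is fixed and $r=\alpha+O(1)$, then $\beta_r\to\Phi(t)$. The symbol $\varepsilon$ denotes a fixed number in $(0,1/2)$.

## 3 Hamming-Ball Recurrent Networks

### 3.1 Latent State

The *ball network of radius $r$* draws a uniform center $a\in\{0,1\}^n$ and stores $f(x)$ for all $x$ within distance $r$ of $a$. A hyperedge token updates these values by adding $f_Rx^R$. A request to measure $Z_i$ is answered with $a_i$.

Including the center and the set of measured qubits, the network uses $\sum_{j\le r}\binom nj+2n$ bits. This is at most $n^r$ for $r\ge2$ and large $n$.

The output $z$ is exactly uniform. At the last token, the network knows $h$ on a radius-$r$ ball $B\subseteq\{0,1\}^k$ of size $\beta_rK$, whose center is uniform and independent of $z$.

### 3.2 Readout

A *readout* computes scores $Y_b\ge0$ from $\theta$ and the stored data, and outputs $b$ with probability proportional to $Y_b$. If all scores vanish, it outputs a uniform $b$. Let $\mu_b$ be the part of the sum defining $u$ in Eq. (1) that comes from $x\in B$.

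**Proposition 3.1.** *Ball networks satisfy the following.*

1. *The readout $Y_b=|\mu_b|^2+1-\beta_r$ has excess cross entropy at most $2(1-\beta_r)$ and total variation loss at most $\sqrt{1-\beta_r}$.*
2. *If $r=\lfloor\alpha\rfloor$ and $t$ is fixed, there are readouts with loss at most $\Delta(\Phi(-t))+o(1)$ as $k\to\infty$.*
3. *If $r=\lfloor\alpha\rfloor$ and $t\ge-(1-\varepsilon)\sqrt{2\ln k}$, there are readouts with loss at most $\Delta(1)+o(1)$ as $k\to\infty$.*

The proof is in Appendix C. For example, at $k=20$, part 1 gives an excess cross entropy below $0.012$ with $n^{15}$ bits.

The saving does not depend on our input distribution. For arbitrary real hyperedge weights, store the $O(n^r)$ phases in the ball as real latent coordinates. The normalized truncation of the window state to $B$ has squared overlap $\beta_r$ with the true state. Simulating it reproduces any subsequent measurements on the window to total variation $\sqrt{1-\beta_r}$, on every input. This is consistent with Ref. [1], because the simulation may occasionally produce an invalid output.

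## 4 The Trade-off Between Memory and Loss

### 4.1 Limits on Classical Memory

Call $z$ *anchored* if it has at least $k$ ones among the coordinates $1,\dots,\lfloor\sqrt n\rfloor$. A uniform $z$ is anchored with probability $1-o(1)$ when $k=o(\sqrt n)$. The *bias* of a random bit $X$ is $|\mathbb E(-1)^X|$.

The lower bounds rest on two propositions, proved in Appendices A and B.

**Proposition 4.1.** *Let $M:\mathbb F_2^N\to\{0,1\}^m$, $0\le r\le k$ and $0<\delta<1$. Except with probability at most*

$$
\frac1n+\frac k{\sqrt n}+\frac{2(m+\ln n)}{\delta^2}\Big(\frac kn\Big)^{r+1}\tag{4}
$$

*over $(M(f),v)$, the following holds for all anchored $z$ simultaneously. There is a subspace $V\subseteq\mathbb F_2^K$ of dimension at most $\beta_rK$ such that, conditioned on $M$, every parity $c\cdot h$ with $c\notin V$ has bias less than $\delta$.*

**Proposition 4.2.** *Consider models with $n^\alpha$ bits as $k\to\infty$, with $n\ge4^K$. Let*

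$$
Q_k(A)=\Pr[z\text{ is anchored and }u\in A],\qquad A\subseteq\mathbb C,
$$

*where $(z,b)$ is the model's output. In each case below, every vague limit point of $Q_k$ has density $\nu*\gamma_s$ for a measure $\nu$ of mass at most one.*

1. *The models are autoregressive and $t\le-(1+\varepsilon)\sqrt{2\ln k}$. Then $s=1$ and $\nu$ is supported at $0$.*
2. *The models are autoregressive and $t$ is fixed. Then $s=\Phi(-t)$.*
3. *The models may use lookahead and $t\to-\infty$. Then $s=1$.*

*If $\alpha\le(1/2-\varepsilon)k$, case 1 needs only $\ln k=o(\ln n)$ in place of $n\ge4^K$.*

#### 4.1.1 Intuition Behind Proposition 4.1

An $m$-bit memory biases only about $m$ independent parities of $f$, so these parities have only about $m$ leading hyperedges. Suppose a parity of $h$ vanishes on all polynomials of degree at most $r$. In a suitable order, its leading hyperedge then includes more than $r$ vertices of the window, whatever anchored $z$ is chosen. A random window contains a given $(r+1)$-set with probability at most $(k/n)^{r+1}$.

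For fixed $k$, a memory of $o(n^{r+1})$ bits therefore reveals at most $\beta_rK$ independent parities of $h$. The ball network reveals that many with $O(n^r)$ bits.

#### 4.1.2 Intuition Behind Proposition 4.2

The signs that the model does not know contribute Gaussian noise of variance at least about $1-\beta_r$ to $u$. By choosing $b$, the model can move the mean of $u$, but it cannot remove the noise. The largest of the $2^k$ available means has size about $\sqrt{k\beta_r}$. Memory therefore becomes useful at $\beta_r\approx1/k$, while the noise starts to shrink only when $\beta_r$ is of constant order. These are the two stages of the transition.

The noise matters because $p_*$ vanishes at the origin and a Gaussian mixture does not. The same obstruction is known in quantum optics, where $p_*$ is the Husimi function of a single photon [10].

### 4.2 Main Results

**Theorem 4.3 (Optimal loss).** *Let $k\to\infty$ with $n\ge4^K$, and let $\mathcal L$ be the infimum loss of autoregressive models with $n^{k/2+t\sqrt k/2}$ bits. Then*

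$$
\mathcal L\longrightarrow
\begin{cases}
\ell_\infty,& t\le-(1+\varepsilon)\sqrt{2\ln k},\\
\Delta(1),& t\ge-(1-\varepsilon)\sqrt{2\ln k}\ \text{ and }\ t\to-\infty,\\
\Delta(\Phi(-t)),& t\text{ fixed},\\
0,& t\to+\infty.
\end{cases}
$$

*The lower bound $\Delta(1)-o(1)$ holds even with lookahead whenever $t\to-\infty$.*

*If only $\ln k=o(\ln n)$ is assumed, the optimal autoregressive loss still tends to $\ell_\infty$ with $n^{(1/2-\varepsilon)k}$ bits, and is at most $2e^{-\varepsilon^2k}$ with $n^{(1/2+\varepsilon)k}$ bits.*

*Proof.* The upper bounds follow from uniform guessing and Proposition 3.1. For $t\ge0$ we use Hoeffding's bound $1-\beta_{\lfloor\alpha\rfloor}\le e^{-t^2/2}$.

For the lower bounds, the loss equals the divergence between the two joint laws of input and output. Map an input–output pair to $u$ if $z$ is anchored, and to $\infty$ otherwise. This map cannot increase the divergence.

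On the compact space $\mathbb C\cup\{\infty\}$, the image of the target converges weakly to $p_*$. By Proposition 4.2, every limit point for the model consists of a density $q=\nu*\gamma_s$ and a possible atom at infinity. Both divergences are weakly lower semicontinuous. The lower limit of the loss is therefore at least

$$
\int(p_*-q)_+\qquad\text{or}\qquad\int p_*\ln(p_*/q)
$$

for some such $q$. Neither expression increases when we add mass at $0$ to make $\nu$ a probability measure. This gives the bound $\Delta(s)$, and gives $D(p_*,\gamma_1)=\ell_\infty$ when $\nu$ is supported at $0$. ∎

The theorem also gives the least exponent needed for a fixed loss $\eta$. If $\Delta(1)<\eta<\ell_\infty$, it is $k/2-(1+o(1))\sqrt{(k\ln k)/2}$. If $0<\eta<\Delta(1)$, it is $k/2\pm O(\sqrt k)$, with or without lookahead. Since $\Delta(s)=\Theta(s^2)$, the autoregressive exponent is

$$
\frac k2+\Big(\frac12+o(1)\Big)\sqrt{k\ln(1/\eta)}
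$$

when $k\to\infty$ and then $\eta\to0$.

The random center of the ball network cannot be dispensed with.

**Theorem 4.4 (Deterministic memory).** *Fix $k\ge2$ and let $n\to\infty$. Every model with $o(n^k)$ bits of deterministic memory has loss at least $\ell_k-o(1)$, even with lookahead. Zero loss is attainable with $\binom nk+n$ bits.*

*Proof sketch.* Given $f$, such a model has a single memory state, which must serve almost every $z$. If it revealed even one parity of $h$ for a constant fraction of pairs $(v,z)$, these parities could be combined on a larger window. The combination would contradict the argument behind Proposition 4.1. Hence $h$ typically looks uniform to the model, and uniform guessing is asymptotically optimal. The full proof is in Appendices A.3 and B.3. ∎

## 5 Discussion

The advantage of $k$-HRNNs remains an arbitrary polynomial under the usual training loss, on random inputs, and without regularity assumptions. Its degree depends on the classical competitor. It is $k$ against deterministic latent states and $k/2+o(k)$ against random ones.

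Theorem 4.3 is asymptotic in $k$ and does not give the optimal loss at a particular small $k$. Its fine structure is proved only for $n$ doubly exponential in $k$. This includes the regime of Ref. [1], where $n\to\infty$ first. We have not determined the shape of the first drop, at $k\beta_r=\Theta(1)$, or whether lookahead moves it. We have also left out qumodes and noise.

The result bears on the design of further separations. A classical generator can fix commuting measurement outcomes in advance and store only what is relevant to them. The number of parameters in a quantum latent state can therefore greatly overstate the cost of imitating it.

## A Restrictions of Random Hypergraphs

### A.1 Biased Parities

We begin with Chang's lemma [11], with the entropy proof of Ref. [12].

**Lemma A.1.** *Let $W$ be the span of all $\chi\in\mathbb F_2^N$ for which $\chi\cdot f$ has bias at least $\delta$ given $M(f)$. With probability at least $1-1/n$, we have $\dim W\le2\delta^{-2}(m+\ln n)$.*

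*Proof.* Values of $M$ with probability below $2^{-m}/n$ have total probability at most $1/n$. Given any other value, $f$ has entropy at least $N\ln2-m-\ln n$.

Choose a basis of $W$ consisting of biased parities, and extend it to a basis of $\mathbb F_2^N$. Each biased parity has entropy at most $\ln2-\delta^2/2$. By subadditivity, $f$ has entropy at most $N\ln2-(\dim W)\delta^2/2$. ∎

### A.2 Proof of Proposition 4.1

We allow windows $v$ of any size $w\ge k$. For nonzero $c:\{0,1\}^v\to\mathbb F_2$, define its moments and its order by

$$
c[S]=\sum_xc(x)x^S\quad(S\subseteq v),\qquad
\operatorname{ord}(c)=\min\{|S|:c[S]\ne0\}.
$$

The order is at most $w$, because the monomials span all functions on the cube. Such moments also underlie the linear-algebraic proof of the Sauer–Shelah lemma [13].

The parity $\sum_xc(x)f(x,z)$ equals $\chi_{v,z}(c)\cdot f$, where

$$
\chi_{v,z}(c)_R=c[R\cap v]\,z^{R\setminus v}.\tag{5}
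$$

**Lemma A.2.** *Let $W\subseteq\mathbb F_2^N$ be a subspace. All but a fraction $w/\sqrt n+(\dim W)(w/n)^{r+1}$ of the $w$-sets $v$ have the following property. If $z$ is anchored and $r<\operatorname{ord}(c)\le k$, then $\chi_{v,z}(c)\notin W$.*

*Proof.* Let $T=\{1,\dots,\lfloor\sqrt n\rfloor\}$. Order the $k$-sets $R$ by increasing $|R\setminus T|$, breaking ties in a fixed way. The *leading set* of a nonzero vector is the first set in its support. Vectors with distinct leading sets are independent, so $W$ has at most $\dim W$ leading sets.

Discard $v$ if it meets $T$. Also discard it if it contains $R\setminus T$ for some leading set $R$ of $W$ with $|R\setminus T|>r$. A union bound gives the stated fraction.

Take a remaining $v$, an anchored $z$, and $c$ of order $j\in(r,k]$. Put $\chi=\chi_{v,z}(c)$. By Eq. (5),

$$
\chi_R\ne0\quad\Longrightarrow\quad|R\setminus T|\ge|R\cap v|\ge j.
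$$

Equality throughout is attained: take $S\subseteq v$ with $|S|=j$ and $c[S]\ne0$, and add $k-j$ elements of $T$ on which $z$ equals one.

Thus $\chi\ne0$, and its leading set satisfies $|R\setminus T|=j>r$ and $R\setminus T=R\cap v\subseteq v$. Since $v$ was not discarded, $\chi\notin W$. ∎

To prove Proposition 4.1, take $W$ from Lemma A.1, apply Lemma A.2 with $w=k$, and set

$$
V=\{c:\chi_{v,z}(c)\in W\}.
$$

Every nonzero $c\in V$ has order at most $r$. Hence the linear map $c\mapsto(c[S])_{|S|\le r}$ is injective on $V$, and $\dim V\le\beta_rK$. Parities outside $V$ have bias less than $\delta$ by the definition of $W$. ∎

### A.3 Uniformly Random Outcomes

**Lemma A.3.** *Fix $k$ and suppose $\dim W=o(n^k)$. For a uniform $k$-set $v$ and uniform $z$, with probability $1-o(1)$ no nonzero $c$ satisfies $\chi_{v,z}(c)\in W$.*

*Proof.* Fix $w>k$ and extend $v$ to a uniform $w$-set $v'$. Write $z=(z'',z')$, with $z''$ on $v'\setminus v$ and $z'$ outside $v'$. With probability $1-o(1)$, the string $z'$ is anchored and $v'$ satisfies Lemma A.2 with $r=k-1$. Assume both.

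Fix $c\ne0$ on $\{0,1\}^v$, of order $j$, and let

$$
A=\{z'':\chi_{v,(z'',z')}(c)\in W\}.
$$

We claim that $|A|\le\sum_{i\le k}\binom{w-k}i$.

Suppose not. Let $P_i$ be the space of functions on $A$ given by polynomials of degree at most $i$, with $P_{-1}=0$. Then $P_k$ is not the space of all functions on $A$. If $P_{i-1}=P_i$ for some $1\le i\le k$, this space would contain the constants and be closed under multiplication by each variable. It would then contain all functions. Hence $P_{-1}\subsetneq P_0\subsetneq\dots\subsetneq P_k$.

Choose $d$ supported on $A$ and orthogonal to $P_{k-j-1}$ but not to $P_{k-j}$. It has order $k-j$. Moments multiply under tensor products, so $c\otimes d$ has order $k$. But

$$
\chi_{v',z'}(c\otimes d)=\sum_{z''\in A}d(z'')\,\chi_{v,(z'',z')}(c)\in W,
$$

contradicting Lemma A.2. This proves the claim.

A union bound over $c$ now bounds the failure probability by

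$$
o(1)+2^K\,2^{-(w-k)}\sum_{i\le k}\binom{w-k}i.
$$

Let $n\to\infty$ and then $w\to\infty$. ∎

## B Proofs of the Lower Bounds

### B.1 Two Lemmas

The first lemma is a form of the principle that random projections are nearly Gaussian [14]. We need it for all $b$ at once. Write $\langle\tau,u\rangle=\operatorname{Re}(\bar\tau u)$.

**Lemma B.1.** *Let $X\subseteq\{0,1\}^k$. Let $\sigma\in\{\pm1\}^X$ be random and independent of $\theta$, with operator norm $\|\mathbb E\sigma\sigma^{\mathsf T}\|\le\rho K$. Put*

$$
\xi_b=K^{-1/2}\sum_{x\in X}\sigma_x(-1)^{b\cdot x}e^{-i\theta_x}.
$$

*If $k\rho\to0$, then for each fixed $\tau\in\mathbb C$,*

$$
\mathbb E_\theta\max_b\Big|\mathbb E_\sigma e^{i\langle\tau,\xi_b\rangle}-e^{-|\tau|^2|X|/(4K)}\Big|\longrightarrow0,
$$

*uniformly over $X$ and the law of $\sigma$.*

*Proof.* Let $H_b(\theta)=\mathbb E_\sigma e^{i\langle\tau,\xi_b\rangle}$. Uniform phases absorb the signs, so

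$$
\mathbb E_\theta H_b=\Big(1-\frac{|\tau|^2}{4K}+O(K^{-2})\Big)^{|X|}=e^{-|\tau|^2|X|/(4K)}+o(1).
$$

Differentiation and Cauchy–Schwarz give

$$
\|\nabla H_b\|^2\le\frac{|\tau|^2}K\sum_{x\in X}\big|\mathbb E_\sigma\sigma_xe^{i\langle\tau,\xi_b\rangle}\big|^2\le\frac{|\tau|^2}K\|\mathbb E\sigma\sigma^{\mathsf T}\|\le|\tau|^2\rho.
$$

Write $\theta_x=2\pi\Phi(g_x)$ with independent standard normals $g_x$. This map is $\sqrt{2\pi}$-Lipschitz. A real $C$-Lipschitz function of standard normals deviates from its mean by more than $\eta$ with probability at most $2e^{-\eta^2/(2C^2)}$ [15, Theorem 5.6]. Applying this to real and imaginary parts gives

$$
\Pr\big[\max_b|H_b-\mathbb EH_b|>2\eta\big]\le4K\exp\Big(-\frac{\eta^2}{4\pi|\tau|^2\rho}\Big)\longrightarrow0.
$$

Since $|H_b|\le1$, the lemma follows. ∎

Let $e_x$ denote a coordinate vector of $\mathbb F_2^K$. Relative to a subspace $V$, call $x$ *frozen* if $e_x\in V$, and call $x,x'$ *equivalent* if $e_x+e_{x'}\in V$. Suppose $h$ is uniform on a coset of $V^\perp$. Then frozen coordinates are constant, other coordinates are unbiased, and the signs at inequivalent coordinates are orthogonal.

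**Lemma B.2.** *For every subspace $V$ and integer $L\ge1$, there is $V'\supseteq V$ with $\dim V'\le(1+1/L)\dim V$ whose unfrozen equivalence classes have size at most $L$.*

*Proof.* While an unfrozen class has more than $L$ elements, adjoin $e_x$ for one of its members. This freezes the class and adds one dimension. The number of frozen coordinates never exceeds the dimension. After $j$ steps we therefore have $(L+1)j\le\dim V+j$, so $j\le(\dim V)/L$. ∎

### B.2 Proof of Proposition 4.2

Apply Proposition 4.1 for each seed, with $r=\lceil\alpha\rceil$ and $\delta=2^{-K/2}/k$. Since $n\ge4^K$, the bound (4) tends to zero. For the last assertion of the proposition, use instead $r=\lfloor(1-\varepsilon)k/2\rfloor$ and $\delta=k^{-2}$. The last term of (4) is then $O(k^{k+4}n^{-\varepsilon k/2}\ln n)=o(1)$.

Let $\mathcal G$ be the event that the conclusion of Proposition 4.1 holds and the output $z$ is anchored. Restricting $Q_k$ to $\mathcal G$ changes it by $o(1)$. The outputs are determined by $(\omega,M,v,\theta)$. Given these variables, the law of $f$ is its law given $(\omega,M)$, so Proposition 4.1 applies at the $z$ that the model chooses.

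We will compare Fourier transforms. If the transforms of two sequences of subprobability measures differ pointwise by $o(1)$, the sequences have the same vague limit points. This follows from Fourier inversion for smooth compactly supported test functions and dominated convergence.

**Case 1.** Condition on $(\omega,M,v)$ in $\mathcal G$. This fixes $z$ and leaves $\theta$ independent of $h$. Let $\sigma_x=(-1)^{h(x)}$.

An equivalence class of $V$ has at most $\dim V+1$ elements. Entries of $\mathbb E\sigma\sigma^{\mathsf T}$ between classes are smaller than $\delta$ in absolute value. Bounding the operator norm by the largest absolute row sum, we may take

$$
\rho=\beta_r+K^{-1}+\delta.
$$

Hoeffding's inequality gives $k\rho\to0$. By Lemma B.1 with $X=\{0,1\}^k$, the Fourier transform of $Q_k$ is $\Pr[\mathcal G]e^{-|\tau|^2/4}+o(1)$, however $b$ is chosen. This proves case 1.

**Reduction to cosets for cases 2 and 3.** Let $P$ be the conditional law of $h$, and let $P'$ be its convolution with the uniform law on $V^\perp$. The Fourier coefficients of $P'$ agree with those of $P$ on $V$ and vanish elsewhere. Parseval's identity and Cauchy–Schwarz give

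$$
\|P-P'\|_1\le2^{K/2}\delta=1/k.
$$

We may therefore replace $P$ by $P'$.

Take $V'$ from Lemma B.2. Since $P'$ is invariant under $V'^\perp$, we can sample it by drawing a coset of $V'^\perp$ and then a uniform $h$ in that coset. Let $J$ be the frozen set, so

$$
|J|\le\dim V'\le(1+1/L)\beta_rK.
$$

Split $u=\mu+\xi$ into its sums over $J$ and over the complement of $J$. The term $\mu$ is determined by $(\omega,M,v,\theta)$ and the coset.

**Case 2.** Take $L=\lceil\sqrt K\rceil$. Because the model is autoregressive, $\theta$ is independent of $(\omega,M,v)$ and the coset. The second-moment matrix of the unfrozen signs is block diagonal, with blocks of size at most $L$. Lemma B.1 applies with $\rho=L/K$ and gives

$$
\mathbb E\,\mathbf1_{\mathcal G}e^{i\langle\tau,u\rangle}
=\mathbb E\,\mathbf1_{\mathcal G}e^{i\langle\tau,\mu\rangle}e^{-(1-|J|/K)|\tau|^2/4}+o(1).
$$

The variances $1-|J|/K$ are all at least $s_k=1-(1+1/L)\beta_r$, which tends to $\Phi(-t)$. Absorb any excess Gaussian variance into the shift $\mu$. The main term is then the transform of $\nu_k*\gamma_{s_k}$ for a subprobability measure $\nu_k$. Passing to a vaguely convergent subsequence of $\nu_k$ proves case 2.

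**Case 3.** Here $\beta_r\to0$. Take $L=1$, and condition on $(\omega,M,v,\theta)$ and the coset. The unfrozen signs are now pairwise orthogonal.

Choose $I$ so that $(e_x)_{x\in I}$ is a basis modulo $V'$. The signs on $I$ are independent and uniform, and $|I|\ge(1-2\beta_r)K$. The unfrozen coordinates outside $I$ contribute a term to $\xi$ with mean square at most $2\beta_r$. Hence

$$
\mathbb E_he^{i\langle\tau,\xi\rangle}
=\prod_{x\in I}\cos\frac{\langle\tau,e^{-i\theta_x}\rangle}{\sqrt K}+o(1)
=\exp\Big(-\frac1{2K}\sum_{x\in\{0,1\}^k}\langle\tau,e^{-i\theta_x}\rangle^2\Big)+o(1).
$$

The errors are uniform, and the last exponential does not depend on the model's choices. It tends to $e^{-|\tau|^2/4}$ in probability by the law of large numbers. We conclude as in case 2, with $s=1$. ∎

### B.3 Proof of Theorem 4.4

Storing $f$ and the set of measured qubits gives zero loss.

For the lower bound, choose $\delta\to0$ slowly enough that $\delta^{-2}(m+\ln n)=o(n^k)$. We use Eq. (2), in which $(z,b)$ is uniform and independent of the input. By Lemmas A.1 and A.3, there is an event $\mathcal G$ of probability $1-o(1)$, determined by $(M,v,z)$, on which every nonzero parity of $h$ has conditional bias below $\delta$. On $\mathcal G$, the conditional law of $h$ is within $2^{K/2}\delta=o(1)$ of uniform.

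Both choices of $\psi$ are nonnegative and satisfy

$$
\psi(x,y)\ge\psi(x,1)+g(x)(1-y),
$$

where $g(x)=\mathbf1_{x>1}$ for total variation and $g(x)=x-1$ for cross entropy. Since $|u|^2\le K$, both $g(|u|^2)$ and $\psi(|u|^2,1)$ are bounded.

For uniform $h$, the mean $\bar g(\theta)=\mathbb E_hg(|u|^2)$ does not depend on $b$. It is nonnegative in the first case and zero in the second.

Because the memory is deterministic, $y$ is a function of $(M,v,\theta,z,b)$. Conditioning on these variables gives

$$
\text{loss}\ge\mathbb E\big[\mathbf1_{\mathcal G}\psi(|u|^2,1)\big]
+\mathbb E\big[\mathbf1_{\mathcal G}\bar g(\theta)(1-y)\big]-o(1)\,\mathbb E[1+y].
$$

The first term is $\ell_k-o(1)$. Since $\mathbb E[y\mid\theta]=1$, we have $\mathbb E[\mathbf1_{\mathcal G}(1-y)\mid\theta]\ge\Pr[\mathcal G]-1$. The remaining terms are therefore at least $-o(1)$. ∎

## C Proof of Proposition 3.1

Fix $f,v,z$. In this appendix $a$ is the uniform center of the ball $B=B_a$ in the window, and $b$ is uniform. The variables $w_x=(-1)^{h(x)+b\cdot x}e^{-i\theta_x}$ are independent and uniform on the unit circle. In particular, $\mathbb E|u|^4\le2$.

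### C.1 The Quadratic Readout

Put $s=1-\beta_r$. By Parseval's identity, the scores $Y_b=|\mu_b|^2+s$ have average one. By convexity of relative entropy, it suffices to bound the loss for fixed $a$, in which case $y=Y_b$.

The variable $\xi=u-\mu_b$ is rotation invariant and independent of $\mu_b$. It satisfies $\mathbb E|\xi|^2=s$ and $\operatorname{Var}|\xi|^2\le s^2$. Hence

$$
\mathbb E[|u|^2\mid\mu_b]=y,\qquad
\operatorname{Var}(|u|^2\mid\mu_b)\le2s|\mu_b|^2+s^2\le2sy.
$$

For cross entropy, $\psi(x,y)\le(x-y)^2/y$, so the loss is at most $2s$. Pinsker's inequality gives the total variation bound. This proves part 1.

### C.2 A Convergence Criterion

For scores $Y_{a,b}$, let $Z_a=K^{-1}\sum_bY_{a,b}$. Suppose that

$$
\mathbb E|Z_a-1|\to0,\qquad
\mathbb E_aY_{a,b}-G(u)\to0\ \text{ in probability},\tag{6}
$$

where $G$ is continuous and $G\gamma_1=\nu*\gamma_s$.

Normalizing the scores to have average one changes them by $|Z_a-1|$ on average over $b$. Thus $y-G(u)\to0$ in probability.

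Now modify the readout to output a uniform $b$ with probability $\eta$, so that $y\ge\eta$. The loss is the mean of $(|u|^2-y)_+$ or of $|u|^2\ln(|u|^2/y)$. The positive parts of both are uniformly integrable, because $\mathbb E|u|^4\le2$. Therefore

$$
\limsup\,\text{loss}\le D\big(p_*,(1-\eta)\,\nu*\gamma_s+\eta\gamma_1\big).\tag{7}
$$

The right side is weakly continuous in $\nu$ by dominated convergence, since its second argument lies between $\eta\gamma_1$ and $1/(\pi s)$. By convexity it is at most $D(p_*,\nu*\gamma_s)+\eta\ell_\infty$.

To attain $\Delta(s)+o(1)$, it is therefore enough to establish (6) for every $\nu$ with a continuous, compactly supported density. Fix such a $\nu$.

### C.3 The Critical Window

Let $\beta=\Phi(t)$ and $s=1-\beta$. Write the density of $\nu$ as $F\gamma_\beta$, with $F$ bounded and continuous. Use the scores $Y_{a,b}=F(\mu_{a,b})$, where $\mu_{a,b}=K^{-1/2}\sum_{x\in B_a}w_x$.

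Let $a',b'$ be independent copies of $a,b$. Over $\theta$, the relevant covariances are

$$
\mathbb E\mu_{a,b}\bar u=\mathbb E|\mu_{a,b}|^2=\beta_r,\qquad
\mathbb E\mu_{a,b}\bar\mu_{a',b}=\frac{|B_a\cap B_{a'}|}K,\qquad
\mathbb E\mu_{a,b}\bar\mu_{a,b'}=\widehat{\mathbf1_{B_a}}(b+b'),
$$

where $\hat g(b)=K^{-1}\sum_xg(x)(-1)^{b\cdot x}$.

The distance between $a$ and $a'$ is $k/2+o(k)$ in probability. The standardized distances from a uniform $x$ to these centers are then asymptotically independent normals. The second covariance thus tends to $\beta^2$ in probability. The third tends to zero in probability by Parseval's identity.

Apply the multivariate central limit theorem over $\theta$. The variables $\mu_{a,b}$ and $\mu_{a,b'}$ become independent with law $\gamma_\beta$. Since $\int F\gamma_\beta=1$, we get $\mathbb E(Z_a-1)^2\to0$.

Likewise, $(u,\mu_{a,b},\mu_{a',b})$ converges to a circular Gaussian triple $(u,\mu,\mu')$. In this limit $\mu-\beta u$ and $\mu'-\beta u$ are uncorrelated with each other and with $u$. Thus $\mu$ and $\mu'$ are independent given $u$. For the bounded continuous function $G(u)=\mathbb E[F(\mu)\mid u]$,

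$$
\mathbb E\big(\mathbb E_aY_{a,b}-G(u)\big)^2\longrightarrow
\mathbb EF(\mu)F(\mu')-2\,\mathbb EF(\mu)G(u)+\mathbb EG(u)^2=0.
$$

Finally, $u-\mu$ is independent of $\mu$ and has variance $s$, so $G\gamma_1=(F\gamma_\beta)*\gamma_s$. This establishes (6) and proves part 2.

### C.4 The Plateau

Here the ball may be a vanishing fraction of the cube, so useful values of $b$ are rare. We select them with a likelihood ratio.

**Weights on the ball.** Define $\kappa>0$ by $\kappa^2k/2=(1-\varepsilon)\ln k$, and let

$$
P_a(x)=\prod_{i=1}^k\big(1+\kappa(-1)^{x_i+a_i}\big).
$$

This is a probability density relative to the uniform measure on the cube. Under it, the distance from $a$ has mean $k/2-\sqrt{(1-\varepsilon)(k\ln k)/2}$ and variance at most $k/4$. Also, $\ln P_a(x)$ has mean $(1-\varepsilon+o(1))\ln k$ and variance $O(\ln k)$.

Since $\sqrt{1-\varepsilon}>1-\varepsilon$, Chebyshev's inequality shows that the event

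$$
x\in B_a,\qquad P_a(x)\le k^{1-\varepsilon/2}
$$

has probability $1-o(1)$. Let $g_a$ be the density $P_a$ conditioned on this event. It depends only on $x+a$, is supported in $B_a$, and satisfies $g_a\le2k^{1-\varepsilon/2}$ for large $k$.

For independent centers, put $\rho=\mathbb E_xg_a(x)g_{a'}(x)$. Then $\mathbb E\rho=1$, $\rho\le2k^{1-\varepsilon/2}$, and

$$
\rho\le(1+o(1))\exp\Big(\kappa^2\sum_i(-1)^{a_i+a_i'}\Big).
$$

The sum exceeds $k/\ln^2k$ with probability at most $e^{-k/(2\ln^4k)}$. Outside that event, $\rho\le1+o(1)$. It follows that $\rho\to1$ in probability and that

$$
\mathbb Ee^{C\rho}\to e^C\quad\text{uniformly for bounded real }C.\tag{8}
$$

**Scores.** For $g=g_a$ or $g\equiv1$, define

$$
\Lambda_b(g)=\mathbb E_{\zeta\sim\nu}\prod_x\Big(1+\frac{2g(x)\langle\zeta,w_x\rangle}{\sqrt K}\Big).
$$

For large $k$ this is positive, and its mean over $\theta$ is one. The ball network can compute $Y_{a,b}=\Lambda_b(g_a)$. Independence of the phases gives

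$$
\mathbb E_\theta\Lambda_b(g)\Lambda_{b'}(g')
=\mathbb E_{\zeta,\zeta'}\exp\Big(2\langle\zeta,\zeta'\rangle\,\widehat{gg'}(b+b')+O(k^4/K)\Big).\tag{9}
$$

**Normalization.** Every Fourier coefficient of $g_a^2$ is at most $2k^{1-\varepsilon/2}$ in absolute value. With $g=g'=g_a$, the right side of (9) is therefore always at most $K^{o(1)}$. By Parseval's identity, only a fraction $K^{-1/2+o(1)}$ of these coefficients exceed $K^{-1/4}$ in absolute value. Averaging over $b,b'$ gives $\mathbb EZ_a^2\to1$. Since $\mathbb EZ_a=1$, the first condition of (6) holds.

**Averaging over centers.** By (8), (9) and $\widehat{g_a}(0)=1$, the three quantities

$$
\mathbb E\Lambda_b(g_a)\Lambda_b(g_{a'}),\qquad
\mathbb E\Lambda_b(g_a)\Lambda_b(1),\qquad
\mathbb E\Lambda_b(1)^2
$$

all tend to $\mathbb Ee^{2\langle\zeta,\zeta'\rangle}$. Hence $\mathbb E_aY_{a,b}-\Lambda_b(1)\to0$ in mean square.

Expand the logarithm of the product in $\Lambda_b(1)$, using that $K^{-1}\sum_xw_x^2\to0$ in probability. This gives $\Lambda_b(1)-G(u)\to0$ in probability, where

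$$
G(u)=\mathbb E_\zeta e^{2\langle\zeta,u\rangle-|\zeta|^2}.
$$

Since $G\gamma_1=\nu*\gamma_1$, condition (6) holds with $s=1$. This proves part 3. ∎

## D Properties of the Limiting Loss

**Monotonicity.** If $s'<s$, then $\nu*\gamma_s=(\nu*\gamma_{s-s'})*\gamma_{s'}$. Hence $\Delta(s')\le\Delta(s)$.

**Upper bound.** Let $s<1$ and $\beta=1-s$. If $u=\mu+\xi$ with independent complex Gaussians of variances $\beta$ and $s$, then $\mathbb E[|\mu|^2\mid u]=\beta^2|u|^2+\beta s$. Thus

$$
p_*=(F\gamma_\beta)*\gamma_s,\qquad F(\mu)=\frac{|\mu|^2-\beta s}{\beta^2}.
$$

The negative part of $F\gamma_\beta$ has mass $\eta=\beta^{-1}\int_0^s(s-x)e^{-x}dx\le s^2/(2\beta)$. For $\nu=F_+\gamma_\beta/(1+\eta)$ we have $\nu*\gamma_s\ge p_*/(1+\eta)$, and both divergences are at most $\eta$. Therefore

$$
\Delta(s)\le\frac{s^2}{2(1-s)}.
$$

**Lower bound.** We show that $\inf_{0<s\le1}\Delta(s)/s^2>0$. Both divergences are at least $\frac12\int(\sqrt{p_*}-\sqrt q)^2$. If the claim failed, there would be $s_j\to s\in[0,1]$ and mixtures $q_j=\nu_j*\gamma_{s_j}$ with

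$$
s_j^{-2}\int(\sqrt{p_*}-\sqrt{q_j})^2\to0.
$$

Put $H_j(w)=\pi s_j^{-1}e^{|w|^2}q_j(\sqrt{s_j}\,w)$. After a change of variables, the last display shows that a subsequence of $H_j$ converges almost everywhere to $H(w)=|w|^2e^{(1-s)|w|^2}$.

Each $H_j$ is a positive mixture of exponentials of real linear functions. By Cauchy–Schwarz,

$$
H_j\Big(\frac{w+w'}2\Big)^2\le H_j(w)H_j(w').
$$

The same inequality holds for $H$ at almost every pair, and then everywhere by continuity. It fails at $w=0$, $w'=1$, a contradiction. Together with the upper bound, this gives $\Delta(s)=\Theta(s^2)$.

**Height of the plateau.** Taking $\nu=\gamma_1$ gives relative entropy $\ln2-\gamma_{\rm Euler}<0.12$, and total variation below $0.25$ by Pinsker's inequality. Hence $\Delta(1)<\ell_\infty$ for both losses.

For an explicit lower bound, use the test function

$$
\varphi(u)=\tfrac12|u|^2e^{1-|u|^2/2}\in[0,1].
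$$

Its mean under $p_*$ is $8e/27$. Under a Gaussian of mean $\mu$ and variance one, its mean is

$$
\frac{2e}9(1+x)e^{-x/2}\le\frac{4\sqrt e}9,\qquad x=\tfrac23|\mu|^2.
$$

Therefore, in total variation,

$$
\Delta(1)\ge\frac{8e}{27}-\frac{4\sqrt e}9>0.07.
$$
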